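# Exact Debiasing of Irregular Time Series from the Perspective of Stopping Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Many models for irregular time series summarize a signal by weighted averages of its observed values, one for each temporal basis function. Non-uniform sampling biases these averages, and density corrections remove the bias only in the limit. We ask whether a weighted average can be *exactly* unbiased when the timestamp density is unknown, provided that we may choose when to stop observing. First, we characterize the closed classes of densities for which this is possible. Hölder balls and monotone densities qualify, whereas bounded-variation balls do not. Second, for Hölder smoothness $\beta>0$, we prove that the optimal tail of the number of observations has order $n^{-\beta/(2\beta+1)}(\log n)^{-\beta/(2\beta+2)}$. The lower bound holds at every interior density of the class, and an explicit multi-scale sampler attains it. In particular, the square root of the sample size has infinite mean, however large $\beta$ is. Finally, we show that signed weights cannot combine exact unbiasedness, bounded variance and a finite expected sample size.

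## 1 Introduction

An irregular time series records a signal $x$ at non-uniform timestamps. Li and Chen (2026) observed that many forecasting models encode such data by estimating basis-function responses $\int x\phi/\int\phi$. They showed that the usual estimate has a potential asymptotic bias, and proposed the corrected average

$$
\tilde c=\frac{\sum_i x(t_i)\phi(t_i)/p(t_i)}{\sum_i\phi(t_i)/p(t_i)},
$$

where $p$ is the timestamp density.

This correction leaves two gaps. **1) The guarantee is asymptotic:** the ratio is generally biased at a finite sample size. **2) The density is unknown:** the analysis uses $p$, while the implementation substitutes a kernel estimate. If $p$ is known, rejection sampling closes the first gap with a geometric number of observations. We therefore ask: **can a weighted average of the observations be exactly unbiased without knowledge of $p$, and how many observations does it need?** Table 1 summarizes the answer.

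**Table 1.** Exact debiasing by weighted averages, for densities bounded above and away from zero. The first two rows are classical.

| Information about $p$ | Possible? | Tail of the sample size |
|---|---|---|
| Known | Yes | Geometric |
| Unknown, on a fixed finite grid | Yes | Geometric |
| In a $\beta$-Hölder ball | Yes | $n^{-\frac{\beta}{2\beta+1}}(\log n)^{-\frac{\beta}{2\beta+2}}$, optimal |
| Nonincreasing | Yes | Not determined here |
| In a bounded-variation ball | No | – |
| $C^\infty$, with no derivative bound | No | – |

Our contributions are as follows.

- **An existence criterion.** Exact debiasing is possible precisely when the class contains no hidden spikes, in the sense of Theorem 3.2.
- **The optimal sample cost.** We prove matching bounds, including the logarithm, for every $\beta>0$. The lower bound applies even when the true timestamps are uniform.
- **An obstruction for signed weights.** Allowing negative weights does not make the expected cost finite if the variance stays bounded.

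## 2 Related Work

### 2.1 Density Correction for Irregular Samples

Normalized basis responses appear in time-attention models (Shukla and Marlin, 2021), and we use the formulation of Li and Chen (2026). For integration under an unknown design density, Delyon and Portier (2016) analyze kernel weights, and Holzmann and Meister (2024) use local polynomial fits on Voronoi cells. These results bound the error at a fixed sample size. They do not give exact unbiasedness.

### 2.2 Exact Simulation from Unknown Distributions

Letac (1975) studied how to stop an i.i.d. sequence with a given law so that the stopped value has a prescribed law. Bernoulli factories transform a coin of unknown bias (Keane and O'Brien, 1994; Nacu and Peres, 2005; Łatuszyński et al., 2011), and Jacob and Thiery (2015) study when nonnegative unbiased estimators exist. More recently, Cui and Liu (2025) reduce the fixed-sample bias of black-box conditional samplers, and Jiang et al. (2026) use coupon-collector schemes to align attributes of a black-box stream with a target law. In our problem the source is an unknown continuous distribution, so waiting for a prescribed value is impossible. To our knowledge, neither the existence criterion nor the optimal tail was known.

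We use the linear Bernoulli factory of Huber (2016), the power-series technique of Nacu and Peres (2005), randomized telescoping (Rhee and Glynn, 2015), and the Poisson estimator of an exponential (see Beskos et al., 2006). The proof for signed weights adapts the sequential information inequality of Wolfowitz (1947).

## 3 Preliminaries and Motivation

In this section, we define exact response rules, decide when they exist, and bound their cost from below.

### 3.1 Problem Definition

The timestamps $t_1,t_2,\dots$ are i.i.d. on $[0,1]$ with an unknown density $p$. A continuous signal $x$ is observed at these times. For a basis function $\phi$, write

$$
\psi=\frac{\phi}{\int\phi},\qquad c(x)=\int_0^1x(t)\psi(t)\,dt.
$$

We consider one basis function, since several can be treated in turn.

**Assumption 3.1.** For known positive constants $\bar\psi,\rho,R$, we have $0<\psi\le\bar\psi$ and $\rho\le p\le R$ almost everywhere.

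The condition on $\psi$ holds for the softmax bases of Li and Chen (2026).

### 3.2 Response Rules

A *rule* consists of an almost surely finite stopping time $N$ and weights $w_1,\dots,w_N$. Both are determined by the timestamps read so far and an independent random seed. Its output is

$$
T(x)=\sum_{i=1}^Nw_i\,x(t_i).
$$

The rule is *exact on a class $\mathcal P$* if $\mathbb E_pT(x)=c(x)$ for every $p\in\mathcal P$ and every continuous $x$. It is *averaging* if $w_i\ge0$ and $\sum_iw_i=1$. The estimator $\tilde c$ with a kernel estimate in place of $p$ is an averaging rule with constant $N$.

Given an averaging rule, draw an index $I$ with probabilities $w_1,\dots,w_N$. The rule is exact if and only if

$$
t_I\text{ has density }\psi\text{ under every }p\in\mathcal P. \tag{1}
$$

### 3.3 Existence of Exact Rules

We equip densities with the distance $d(p,q)=\sup_t|\int_0^t(p-q)|$. Under Assumption 3.1, convergence in $d$ is weak-* convergence in $L^\infty$, and closed classes are compact.

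**Theorem 3.2.** *A closed class $\mathcal P$ satisfying Assumption 3.1 admits an exact averaging rule if and only if, for all $p,p_1,p_2,\ldots\in\mathcal P$,*

$$
d(p_\ell,p)\to0\quad\Longrightarrow\quad\limsup_{\ell\to\infty}p_\ell\le p\ \text{ almost everywhere}. \tag{2}
$$

*Necessity holds without closedness.*

*Proof.* See Appendix A. ∎

Condition (2) holds for equicontinuous classes. It also holds for nonincreasing densities, which converge at every continuity point of their weak limit.

For a counterexample, list the dyadic intervals $J_\ell$ in order of nonincreasing length, fix a small $h>0$, and take $p_\ell\propto1+h\mathbf 1_{J_\ell}$. Then $p_\ell\to1$ in $L^1$, but $\limsup p_\ell=1+h$. These densities have total variation at most $2h$, and smoothing the spikes gives a $C^\infty$ example. This proves the last two rows of Table 1 whenever $\rho<1<R$.

### 3.4 Sample Cost Analysis

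For $\beta>0$, let $\|p\|_{C^\beta}$ be the sum of the supremum norms of the derivatives of orders $0,\dots,s=\lceil\beta\rceil-1$ and the $(\beta-s)$-Hölder seminorm of $p^{(s)}$. Let $\mathcal H$ be the class of densities with $\|p\|_{C^\beta}\le R$ and $\min p\ge\rho$. A density is *interior* if both inequalities are strict. Define

$$
\gamma=\frac{\beta}{2\beta+1},\qquad\zeta=\frac{\beta}{2\beta+2},\qquad r(n)=n^{-\gamma}(\log n)^{-\zeta}.
$$

We will use the identity $\gamma(1+2\zeta)=2\zeta$.

**Theorem 3.3.** *For every interior $p\in\mathcal H$ there is $\kappa>0$ such that every averaging rule exact on $\mathcal H$ satisfies*

$$
\limsup_{n\to\infty}\frac{\mathbb P_p(N>n)}{r(n)}\ge\kappa
\qquad\text{and}\qquad
\mathbb E_pN^\gamma=\infty.
$$

*Proof.* See Appendix B. ∎

Since $\gamma<1/2$, we have $\mathbb E_p\sqrt N=\infty$ for every $\beta$. **The cost arises at every interior density, so a rule cannot avoid it by guessing the true density correctly.**

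## 4 Multi-Scale Exact Sampler

In this section, we construct a rule that attains the lower bound. We first assemble some simulation tools, then expand $1/p$ across scales, and finally simulate each term of the expansion.

**Theorem 4.1.** *There is an averaging rule, exact on $\mathcal H$, such that*

$$
\sup_{p\in\mathcal H}\mathbb P_p(N>n)\le C\,r(n)\qquad(n\ge2),
$$

*where $C$ depends only on $\beta,\rho,R,\bar\psi$.*

*Proof.* See Appendix C.3. ∎

Together, Theorems 3.3 and 4.1 show that a finite $s$-th moment of $N$ is achievable at an interior density exactly when $s<\beta/(2\beta+1)$.

### 4.1 Coins and Trials

Every procedure below reads fresh timestamps, and its *cost* is the expected number it reads. A *$\theta$-coin* reports heads with probability $\theta$. A *trial* either fails or returns one of its timestamps. It has *yield* $G$ if it returns a point of a set $B$ with probability $\int_BGp$.

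Reading a timestamp $t$ and flipping a $G(t)$-coin gives yield $G$. Flipping a further $F(t)$-coin at the returned point multiplies the yield by $F$. **It suffices to construct a trial whose yield is a constant multiple of $1/p$.** We then retain its output with probability $\psi(t)/\bar\psi$ and repeat until success, which gives (1).

We use the following result (Huber, 2016, Theorem 1). Given known $M>1$ and $\varepsilon\in(0,1)$ with $M\theta\le1-\varepsilon$, an $M\theta$-coin can be simulated with at most $9.5M/\varepsilon$ expected flips of a $\theta$-coin. We call this *multiplying* the coin by $M$. Multiplication by $M\le1$ is immediate.

**Lemma 4.2.** *(a) If $F$ is known, $0\le F\le M$ with $M\ge1$, and $\int F\le1/(2R)$, there is a trial with yield $F$ and cost $O(M)$.*

*For (b) and (c), let $K$ be known, with $|K|\le C_0k$ and $\int|K|\le C_0$, where $C_0,k\ge1$. Put $D=\int Kp$.*

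*(b) If $|D|\le\epsilon\le1$, a random sign with mean $D/(2\epsilon)$ can be generated at cost $O(k/\epsilon^2)$.*

*(c) If $D\ge\rho/2$, a $\rho/(4D)$-coin can be generated at cost $O(k)$.*

*The implied constants depend only on $C_0,\rho,R$.*

*Proof.* See Appendix C.1. ∎

### 4.2 Multi-Scale Decomposition

Let $P_j$ be the $L^2$ projection onto piecewise polynomials of degree $\lceil\beta\rceil-1$ on dyadic intervals of length $2^{-j}$. Its kernel is $O(2^j)$ and vanishes for $|t-s|>2^{-j}$. By Taylor's theorem, $\|p-P_jp\|_\infty=O(2^{-j\beta})$ on $\mathcal H$.

Thus $D_j=P_{j-1}p-P_jp$ satisfies $|D_j|\le\epsilon_j:=C2^{-j\beta}$ for a known $C$. Set

$$
A_j=j^\zeta,\qquad\alpha_j=A_j\epsilon_j,\qquad u_j=\frac{D_j}{\alpha_j},\qquad p_j=P_jp+2\sum_{i>j}\alpha_i.
$$

For a sufficiently large $j_0$, we have $p_j\ge\rho/2$ for all $j\ge j_0$. Moreover $p_{j-1}-p_j=\alpha_j(2+u_j)$ and $p_j\to p$ uniformly. Therefore

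$$
\frac1p=\frac1{p_{j_0}}+\sum_{j>j_0}\alpha_j\,\frac{2+u_j}{p_{j-1}p_j}. \tag{3}
$$

We will choose scale $j$ with probability $\alpha_j$. Lemma 4.2(c) handles the denominators.

### 4.3 Exponentially Weighted Selection

For the numerator, we split $2+u$ into $e^u$ and a nearly constant remainder. The exponential is simulated by letting all locations compete for selection, which saves a logarithmic factor in observations. The remainder needs more observations, but only rarely.

**Lemma 4.3.** *Let $K(t,s)$ be known, bounded in absolute value by $C_0k$, and zero for $|t-s|>C_0/k$, where $C_0\ge1$. Suppose that $D(t)=\int K(t,s)p(s)\,ds$ satisfies $|D|\le\epsilon$. Let $4\le A\le k^{1/8}$ and $\alpha=A\epsilon\le1/\log k$. Put*

$$
u=\frac D\alpha,\qquad m=\frac{k}{\alpha^2\log k},\qquad m'=\frac{k}{\epsilon^2}.
$$

*There is a trial with yield $c_0(2+u)$, where $c_0=1/(6R+11)$, whose number of timestamps $Z$ satisfies*

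$$
\mathbb E[Z\wedge n]\le C\{(m\wedge n)+A^{-2}(m'\wedge n)\}\qquad(n\ge1).
$$

*Here $C$ depends only on $C_0,\rho,R$.*

*Proof.* See Appendix C.2. ∎

The choice $A_j=j^\zeta$ balances the two terms. This is the source of the logarithmic exponent in $r(n)$.

## 5 Further Analysis

### 5.1 Signed Weights

One might suspect that nonnegativity is what makes the expected cost infinite. The next result removes this restriction.

**Theorem 5.1.** *Suppose that a rule with arbitrary real weights is exact on $\mathcal H$ and that*

$$
v=\sup_{q\in\mathcal H,\ \|x\|_\infty\le1}\mathbb E_qT(x)^2<\infty.
$$

*Then $\mathbb E_pN=\infty$ at every interior $p\in\mathcal H$.*

*Proof.* See Appendix D. ∎

### 5.2 Fixed Budgets and Smooth Signals

Approximate debiasing is much cheaper than exact debiasing. Take $\psi=1$, $\beta\le1$ and $|x|\le1$. Split $[0,1]$ into $k$ equal bins and average the bin means of $L$ observations, using the overall mean if a bin is empty. The bias is $O(k^{-\beta}+ke^{-\rho L/k})$, which is $O((\log L/L)^\beta)$ for a suitable $k$. For Lipschitz densities, a fixed budget therefore achieves bias $O(\log L/L)$. The optimal probability that an exact rule exceeds this budget has order $L^{-1/3}(\log L)^{-1/4}$.

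Smoother signals do not help an averaging rule. Exactness for polynomial signals already implies (1), so Theorems 3.2 and 3.3 are unchanged.

## 6 Conclusion

We characterized when basis-function responses can be exactly debiased by weighted averages under an unknown timestamp density, and determined the optimal tail of the sample size on every Hölder ball. Exact debiasing is possible on these balls, but its expected cost is infinite. Some residual bias is therefore unavoidable for averaging rules with finite expected cost. Our results concern i.i.d. timestamps and weights that do not depend on the signal values. Rules that use those values, and the optimal tail for signed weights, remain open.

## References

- Beskos, A., Papaspiliopoulos, O., Roberts, G. O., and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. R. Stat. Soc. B*, 68.
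- Cui, H. and Liu, J. (2025). A black-box debiasing framework for conditional sampling. arXiv:2510.11071.
- Delyon, B. and Portier, F. (2016). Integral approximation by kernel smoothing. *Bernoulli*, 22.
- Holzmann, H. and Meister, A. (2024). Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494.
- Huber, M. (2016). Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.*, 25. arXiv:1308.1562.
- Jacob, P. E. and Thiery, A. H. (2015). On nonnegative unbiased estimators. *Ann. Statist.*, 43.
- Jiang, K., Austern, M., Dobriban, E., and Klusowski, J. M. (2026). Statistical attribute alignment for black-box generative AI via output post-processing. arXiv:2609.31607.
- Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.*, 4.
- Łatuszyński, K., Kosmidis, I., Papaspiliopoulos, O., and Roberts, G. O. (2011). Simulating events of unknown probabilities via reverse time martingales. *Random Structures Algorithms*, 38.
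- Letac, G. (1975). On building random variables of a given distribution. *Ann. Probab.*, 3.
- Li, R. and Chen, C. (2026). Rethinking irregular time series forecasting from the perspective of basis functions. arXiv:2608.17284.
- Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.*, 15.
- Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 63.
- Shukla, S. N. and Marlin, B. M. (2021). Multi-time attention networks for irregularly sampled time series. *ICLR*.
- Wolfowitz, J. (1947). The efficiency of sequential estimates and Wald's equation for sequential processes. *Ann. Math. Statist.*, 18.

## Appendix A. Proof of Theorem 3.2

For a bounded measurable $g$, the map

$$
p\longmapsto\int g(t_1,\dots,t_n)\prod_ip(t_i)\,dt_i \tag{4}
$$

is continuous in $d$ on densities bounded by $R$. This is clear for product functions $g$, and their linear span is dense in $L^1$.

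**Necessity.** Let $a_{\nu,i}(t_1,\dots,t_\nu)$ be the probability, over the auxiliary randomness, that $N=\nu$ and $I=i$. On $\{N\le n\}$, the point $t_I$ has subprobability density $p(t)G_n(t;p)$, where

$$
G_n(t;p)=\sum_{i\le\nu\le n}\int a_{\nu,i}(t_1,\dots,t_{i-1},t,t_{i+1},\dots,t_\nu)\prod_{i'\ne i}p(t_{i'})\,dt_{i'}.
$$

By (1), $G_n(\cdot;q)\uparrow\psi/q$ almost everywhere for each $q\in\mathcal P$. If $p_\ell\to p$, then $p_\ell G_n(\cdot;p_\ell)\le\psi$, and continuity of (4) gives

$$
\Big(\limsup_\ell p_\ell\Big)G_n(\cdot;p)\le\psi.
$$

Letting $n\to\infty$ and using $\psi>0$ proves (2).

**Sufficiency.** Call $G$ *admissible of size $\sigma$* if $G(t;p)=\mathbb E_pg(t;t_1,\dots,t_n)$ for some bounded $g\ge0$ with $\int g(t;t_1,\dots,t_n)\,dt\le\sigma$ for all data. Reading $n$ timestamps and applying Lemma 4.2(a) gives a trial with yield $G/(2R\sigma)$.

We construct admissible $G_j$ of sizes $\sigma_j=2^{1-j}/\rho$, $j\ge1$, with $\sum_jG_j(\cdot;p)=1/p$ almost everywhere for each $p\in\mathcal P$. Choosing trial $j$ with probability $2^{-j}$ then gives yield $\rho/(4Rp)$, as required.

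Write $h_j(\cdot;p)=1/p-\sum_{i\le j}G_i(\cdot;p)$. We maintain, for some $\varepsilon_j>0$ and all $p\in\mathcal P$,

$$
h_j(\cdot;p)\ge\varepsilon_j\ \text{ a.e.},\qquad\int h_j(t;p)\,dt\le2^{-j}/\rho. \tag{5}
$$

This holds for $j=0$ with $\varepsilon_0=1/R$. Assume it for $j$, and write $h=h_j$.

If $p_\ell\to p$, then (2) and bounded convergence give $\|p_\ell-p\|_1=2\int(p_\ell-p)_+\to0$. Together with (2) and continuity of (4), this yields

$$
\liminf_\ell h(\cdot;p_\ell)\ge h(\cdot;p)\ \text{ a.e.},\qquad h(\cdot;p_\ell)\to h(\cdot;p)\ \text{ in }L^1. \tag{6}
$$

Let $f_{p,\eta}$ be the essential infimum of the family $\{h(\cdot;q):q\in\mathcal P,\ d(q,p)<\eta\}$. We claim that $f_{p,\eta}\uparrow h(\cdot;p)$ almost everywhere as $\eta\downarrow0$. For each $i$, choose finitely many $q$ within distance $1/i$ of $p$ such that the minimum of their functions $h(\cdot;q)$ is within $2^{-i}$ of $f_{p,1/i}$ in $L^1$. Listing these finite sets in turn gives a sequence $p_\ell\to p$ with

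$$
\liminf_\ell h(\cdot;p_\ell)=\lim_if_{p,1/i}\quad\text{a.e.}
$$

The claim follows from (6) and $f_{p,\eta}\le h(\cdot;p)$.

Put $\tau=2^{-j}/(6\rho)$. By the claim, (6) and compactness, there is a finite cover of $\mathcal P$ by open balls with centers $q_\ell\in\mathcal P$ and radii $\eta_\ell$ such that $f_\ell:=f_{q_\ell,3\eta_\ell}$ satisfies

$$
f_\ell\le h(\cdot;q),\qquad\|h(\cdot;q)-f_\ell\|_1\le\tau\qquad\text{whenever }d(q,q_\ell)<3\eta_\ell. \tag{7}
$$

Choose versions with $\varepsilon_j\le f_\ell\le1/\rho$, and put $\varepsilon=\min(\varepsilon_j,\tau)$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, there is $n$ such that, under every $q$, the empirical distribution function is within distance less than $\min_\ell\eta_\ell$ of the true one with probability at least $1-\rho\varepsilon/2$. Let $\hat\ell$ be the first index whose center is within distance less than $2\eta_\ell$ of the empirical distribution function, or $1$ if there is none. With the stated probability, (7) applies to $\hat\ell$ and the true $q$.

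Define $G_{j+1}(\cdot;q)=\mathbb E_q[f_{\hat\ell}-\varepsilon]$. It is admissible of size $2^{-j}/\rho$, and

$$
h_{j+1}(\cdot;q)=\varepsilon+\mathbb E_q[h(\cdot;q)-f_{\hat\ell}].
$$

Since $|h-f_\ell|\le1/\rho$, we obtain $h_{j+1}\ge\varepsilon/2$ and $\int h_{j+1}\le\varepsilon+\tau+\varepsilon/2\le3\tau$. This proves (5) for $j+1$. Hence $h_j\downarrow0$ almost everywhere, which completes the construction. ∎

## Appendix B. Proof of Theorem 3.3

All expectations are under the fixed interior density $p$. Constants may depend on $p$ and $\mathcal H$, but not on the rule. We may assume that $\mathbb P(N>n)=O(n^{-\gamma})$, since otherwise both conclusions hold. Define

$$
a(n)=\frac{\mathbb E\sqrt{N\wedge n}}{\sqrt n\,r(n)}.
$$

Then

$$
\mathbb P(N>n)\le a(n)r(n),\qquad\mathbb E[N\wedge n]\le n\,a(n)r(n). \tag{8}
$$

For a large integer $k$, put $n=k^{2\beta+1}$ and $m=n(\log k)^{-1-2\zeta}$. We have

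$$
r(n)\asymp k^{-\beta}(\log k)^{-\zeta},\qquad r(m)\asymp k^{-\beta}(\log k)^{\zeta},\qquad r(m)\sqrt{\frac{m\log k}{k}}\asymp1. \tag{9}
$$

We will prove that, for some $\kappa_0>0$ and all large $k$,

$$
\max\{a(m),a(n)\}\ge\kappa_0. \tag{10}
$$

Write $\eta=\max\{a(m),a(n),1/\log k\}$.

**Step 1: local perturbations.** Divide $[0,1]$ into equal cells $B_1,\dots,B_k$. For each $\ell$, choose a smooth function $\xi_\ell$ such that

- $\xi_\ell=1$ on $B_\ell$, $\int\xi_\ell=0$ and $|\xi_\ell|\le3$;
- its support has length at most $6/k$, and $\|\xi_\ell\|_{C^\beta}\le Ck^\beta$.

To obtain it, take a rescaled cutoff equal to one on $B_\ell$ and supported in that cell and its neighbors. Then subtract a multiple of such a cutoff for a distant cell.

Because $p$ is interior, $p\pm\delta\xi_\ell\in\mathcal H$ for $\delta=c_1k^{-\beta}$ and a small constant $c_1$. Put $g_\ell=\xi_\ell/p$. The variable $g_\ell(t_1)$ is centered, bounded by $C$, and nonzero with probability at most $C/k$.

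Bernstein's inequality and a union bound give an event $\mathcal G$, with $\mathbb P(\mathcal G^c)\le k^{-\beta-1}$, on which

$$
\Big|\sum_{i\le\nu}g_\ell(t_i)\Big|\le C\Big(\sqrt{\frac{\nu\log k}{k}}+\log k\Big),\qquad\sum_{i\le\nu}g_\ell(t_i)^2\le C\Big(\frac\nu k+\log k\Big) \tag{11}
$$

for all $\ell\le k$ and $\nu\le n$.

**Step 2: consequences of exactness.** Let $\ell(t)$ be the index of the cell containing $t$, and set

$$
J=\ell(t_I),\qquad S=\sum_{i\le N}g_J(t_i),\qquad V=\sum_{i\le N}g_J(t_i)^2,\qquad\mathcal E=\mathcal G\cap\{N\le n\}.
$$

Applying (1) under $p\pm\delta\xi_\ell$ and changing measure gives

$$
\mathbb E\Big[\prod_{i\le N}(1\pm\delta g_\ell(t_i));\ J=\ell\Big]=\int_{B_\ell}\psi.
$$

Sum over $\ell$, and use $1+y\ge e^{y-y^2}$ for $|y|\le1/2$. This gives $\mathbb E[e^{\pm\delta S-\delta^2V};\mathcal E]\le1$. By (8) and (9),

$$
\mathbb E[e^{\pm\delta S-\delta^2V}-1;\mathcal E]\le\mathbb P(\mathcal E^c)\le C\eta\,r(n). \tag{12}
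$$

Since $\delta^2n/k=c_1^2$, (11) shows that $\delta^2V\le C$ on $\mathcal E$. It also gives

$$
\mathbb E[\delta^2V;\mathcal E]\le C\delta^2\Big(\frac{\mathbb E[N\wedge n]}k+\log k\Big)\le C\eta\,r(n).
$$

First apply $e^y-1\ge y$ to (12). Next average the two signs in (12), and apply $e^{-U}\cosh Y-1\ge-U+e^{-U}Y^2/2$. We obtain

$$
\mathbb E[S;\mathcal E]\le\frac{C\eta\,r(n)}\delta\le C\eta,\qquad\mathbb E[S^2;\mathcal E]\le\frac{C\eta\,r(n)}{\delta^2}. \tag{13}
$$

**Step 3: the contribution of the selected point.** The selected point itself contributes $g_J(t_I)\ge1/R$ to $S$. By (13), the other points must cancel this on average. We bound their contribution in three ranges, with $n_0=k^{1/4}$.

If $N\le n_0$, the other points contribute at most $\sum_{i\ne i'\le n_0}|g_{\ell(t_i)}(t_{i'})|$ in absolute value. This sum has expectation at most $Cn_0^2/k$. Hence

$$
\mathbb E[S;\mathcal E,\ N\le n_0]\ge1/R-o(1).
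$$

If $n_0<N\le m$, then (11) and (9) give

$$
\mathbb E[|S|;\mathcal E,\ n_0<N\le m]\le C\sqrt{\frac{\log k}k}\,\mathbb E\sqrt{N\wedge m}+C\log k\cdot\mathbb P(N>n_0)\le C\eta+o(1).
$$

If $N>m$, then Cauchy–Schwarz, (8), (13) and (9) give

$$
\mathbb E[|S|;\mathcal E,\ N>m]\le\frac{C\eta\sqrt{r(m)r(n)}}\delta\le C\eta.
$$

Combining the three bounds with (13) yields $1/R\le C\eta+o(1)$. This proves (10).

**Step 4: tails and moments.** Since $\mathbb E\sqrt{N\wedge n}=\int_0^n\mathbb P(N>y)\,dy/(2\sqrt y)$, we have

$$
\limsup_na(n)\le\frac1{1-2\gamma}\limsup_n\frac{\mathbb P(N>n)}{r(n)}.
$$

The first conclusion follows from (10).

For the second, let $m_j,n_j$ be the values of $m,n$ at $k=2^j$, for large $j$. Both sequences grow geometrically, so

$$
\sum_jn_j^{\gamma-1/2}\sqrt{N\wedge n_j}\le CN^\gamma,
$$

and likewise for $m_j$. If $\mathbb EN^\gamma$ were finite, taking expectations would give $\sum_j\{a(m_j)+a(n_j)\}j^{-\zeta}<\infty$. This contradicts (10), because $\zeta<1$. ∎

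## Appendix C. Proofs for the Sampler

Throughout, Wald's identity gives the cost of a procedure as the expected number of calls to a subroutine times the cost of one call.

### C.1 Proof of Lemma 4.2

**(a)** Put $z=\int Fp\le1/2$. One timestamp gives a $z/M$-coin, so multiplication gives a $z$-coin at cost $O(M)$. On tails, fail. On heads, read fresh timestamps, accepting each with probability $F(t)/M$, until one is accepted. The yield is $F$. If $z>0$, the last stage is reached with probability $z$ and then costs $M/z$. If $z=0$, it is never reached.

**(b)** Put $C'=2C_0R$ and $\mu=D/C'$. One timestamp gives a coin with probability $\int K_\pm p/(C_0k)$, where $K_\pm$ are the positive and negative parts. Multiplication gives coins with probabilities $\int K_\pm p/C'\le1/2$ at cost $O(k)$. Choosing fairly between the first coin and the complement of the second gives a $(1+\mu)/2$-coin.

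Let $\eta=\epsilon/C'\le1/2$, so that $|\mu|\le\eta$. Multiply this coin by $2/(1+2\eta)$. The resulting probability is $(1+\mu)/(1+2\eta)\le1-\eta/2$, so this takes $O(1/\eta)$ flips.

The complement has probability $(2\eta-\mu)/(1+2\eta)$. Multiply it by $(1+2\eta)/(4\eta)$ to obtain probability $1/2-\mu/(4\eta)\le3/4$, with another factor $O(1/\eta)$ in cost. Output $-1$ on heads and $+1$ on tails. The mean is $\mu/(2\eta)=D/(2\epsilon)$.

**(c)** Start from the $(1+\mu)/2$-coin above, where now $\mu\ge\mu_0:=\rho/(2C')$. Put $s=1-\mu_0/2$. Multiplying its complement by $2/s$ gives a $(1-\mu)/s$-coin with $O(1)$ flips, because $(1-\mu_0)/s<1$.

Draw $i\ge0$ with probability $(1-s)s^i$, and report heads if $i$ flips of this coin are all heads. The success probability is

$$
(1-s)\sum_{i\ge0}(1-\mu)^i=\frac{1-s}\mu=\frac\rho{4D}.\qquad∎
$$

### C.2 Proof of Lemma 4.3

Note that $|u|\le1/4$ and $m\ge k$.

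**Exponential weights.** Put $\lambda=8C_0^3Rm$ and $f=K/(\alpha\lambda)$. The condition $\alpha\log k\le1$ implies $|f|\le1$. Read a Poisson number of timestamps, with mean $\lambda$, to form a Poisson process $\Pi$ of intensity $\lambda p$. Define

$$
W(t)=\prod_{s\in\Pi}(1+f(t,s)).
$$

The Poisson product formula gives

$$
\mathbb EW(t)=e^{u(t)},\qquad\mathbb EW(t)^2=\exp\Big(2u(t)+\lambda\int f(t,s)^2p(s)\,ds\Big)\le2k^{1/4},
$$

where we used $\lambda\int f^2p\le2C_0^3Rk/(\alpha^2\lambda)=\frac14\log k$.

The variables $W(t)$ and $W(t')$ are independent for $|t-t'|>2C_0/k$. Thus $\int W$ has mean less than $2$ and variance at most $Ck^{-3/4}$. By the Markov and Chebyshev inequalities, the event

$$
\mathcal B_t=\{W(t)>k\}\cup\Big\{\int W>3\Big\}
$$

has probability at most $Ck^{-3/4}$. Define

$$
\widetilde W(t)=W(t)\mathbf 1_{\mathcal B_t^c},\qquad q(t)=e^{-u(t)}\mathbb E[W(t);\mathcal B_t].
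$$

We always have $\widetilde W\le k$ and $\int\widetilde W\le3$. Cauchy–Schwarz gives $q(t)\le Ck^{-1/4}\le CA^{-2}$.

By the Poisson change-of-measure formula, $q(t)$ is the probability of $\mathcal B_t$ under the intensity $\lambda(1+f(t,\cdot))p$. We can generate that process by reading a Poisson number of timestamps with mean $2\lambda$ and retaining each $s$ with probability $(1+f(t,s))/2$. Hence a $q(t)$-coin costs $O(m)$.

**Power-series coins.** Lemma 4.2(b) supplies signs of mean $y=D(t)/(2\epsilon)$ at cost $O(m')$, and $u(t)=2y/A$.

If $\sum_i|b_i|\le1$, we can generate a sign of mean $\sum_ib_iy^i$. Choose $i$ with probability $|b_i|$ and multiply $i$ independent signs by $\operatorname{sgn}b_i$; with the remaining probability, use a fair sign. This uses $\sum_ii|b_i|$ signs on average and gives a coin with probability $(1+\sum_ib_iy^i)/2$.

Put $h(u)=e^u-1-u$, and apply this construction to $e^u-1$ and to $-A^2h(u)/4$, viewed as series in $y$. Since $A\ge4$, their absolute coefficient sums are at most $e^{1/2}-1<1$ and $4(e^{1/2}-3/2)<1$. The expected numbers of signs are bounded uniformly in $A$. We obtain coins with probabilities $e^u/2$ and $(4-A^2h(u))/8$, each at cost $O(m')$.

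**Combining the branches.** We have the exact identity

$$
2+u=\mathbb E\widetilde W+qe^u+(1-4A^{-2})+A^{-2}(4-A^2h(u)). \tag{14}
$$

We use one trial for each term.

1. Generate $\Pi$ and apply Lemma 4.2(a) to $\widetilde W/(6R)$. The yield is $\mathbb E\widetilde W/(6R)$.
2. Read $t$ and flip the $q(t)$-coin. Only on heads, flip the $e^{u(t)}/2$-coin. The yield is $qe^u/2$.
3. Read $t$ and retain it with probability $1-4A^{-2}$.
4. With probability $A^{-2}$, read $t$ and flip the $(4-A^2h(u(t)))/8$-coin. Otherwise fail.

Choose these trials with probabilities $6Rc_0$, $2c_0$, $c_0$ and $8c_0$, which sum to one. By (14), the total yield is $c_0(2+u)$.

A power-series coin is used with probability at most $CA^{-2}$, and its conditional cost is $O(m')$. All other operations together cost $O(m)$. The bound on $\mathbb E[Z\wedge n]$ follows from subadditivity and concavity of $z\mapsto z\wedge n$. ∎

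### C.3 Proof of Theorem 4.1

Enlarge $j_0$ so that $\sum_{j>j_0}\alpha_j\le1/2$ and Lemma 4.3 applies to $(k,\epsilon,A)=(2^j,\epsilon_j,A_j)$ for all $j>j_0$. Since $\int p=1$, each $p_j(t)$ is the integral of $p$ against a known kernel of the type in Lemma 4.2. Thus a $\rho/(4p_j(t))$-coin costs $O(2^j)$.

Define one trial as follows.

- With probability $\alpha_j$, for $j>j_0$, run the trial of Lemma 4.3 at scale $j$. At the returned point, flip coins with probabilities $\rho/(4p_{j-1}(t))$ and $\rho/(4p_j(t))$.
- With probability $c_0\rho/4$, run a trial with yield $\rho/(4p_{j_0})$.
- Otherwise fail.

By (3), the yield is $c_0\rho^2/(16p)$. Retain the returned point with probability $\psi(t)/\bar\psi$. The success probability is then $c_2=c_0\rho^2/(16\bar\psi)$, and conditional on success the point has density $\psi$. Repeat until success and put weight one on that point. This rule is exact by (1).

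It remains to bound its tail. The parameters of Lemma 4.3 satisfy

$$
m_j\asymp2^{j(2\beta+1)}j^{-1-2\zeta},\qquad m'_j\asymp2^{j(2\beta+1)}.
$$

The identity $\gamma(1+2\zeta)=2\zeta$ gives $\alpha_j\asymp r(m_j)$ and $\alpha_jA_j^{-2}\asymp r(m'_j)$. If $Z$ counts the timestamps in one trial, then

$$
\mathbb E[Z\wedge n]\le C+C\sum_{j>j_0}\{r(m_j)(m_j\wedge n)+r(m'_j)(m'_j\wedge n)\}\le Cn\,r(n).
$$

The last inequality holds because both sequences grow geometrically and $0<\gamma<1$. Applying Wald's identity to the truncated counts of the repeated trials,

$$
\mathbb P(N>n)\le\frac{\mathbb E[N\wedge n]}n\le\frac{\mathbb E[Z\wedge n]}{c_2n}\le C\,r(n).\qquad∎
$$

## Appendix D. Proof of Theorem 5.1

Suppose that $\mathbb EN<\infty$ under an interior density $p$. The timestamps are almost surely distinct, so the Cesàro means over $\ell$ of

$$
T(\cos2\pi\ell\,\cdot)^2+T(\sin2\pi\ell\,\cdot)^2
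$$

converge to $\sum_iw_i^2$. Fatou's lemma gives $\mathbb E\sum_iw_i^2\le2v$. By Cauchy–Schwarz, $\mathbb E\sum_i|w_i|<\infty$.

Fix positive integers $\ell$ and $n$, and put $x_\ell(t)=\cos(2\pi\ell t)$. For small $\delta>0$, the density $q=p+\delta x_\ell$ belongs to $\mathcal H$. Write

$$
T=T(x_\ell),\qquad\Lambda=\prod_{i\le N}\frac{q(t_i)}{p(t_i)},\qquad S=\sum_{i\le N}\frac{x_\ell(t_i)}{p(t_i)}.
$$

Exactness gives $\mathbb E[T(\Lambda-1)]=0$. The function $H(z)=z-1-\log z$ satisfies $H(z)\ge(\sqrt z-1)^2$, and $\mathbb E[T^2(\sqrt\Lambda+1)^2]\le4v$. Hence Cauchy–Schwarz on $\{N>n\}$ gives

$$
\mathbb E[T(\Lambda-1);N\le n]^2\le4v\,\big\{\mathbb EH(\Lambda)-\mathbb E[H(\Lambda);N\le n]\big\}.
$$

By Wald's identity, $\mathbb EH(\Lambda)=\mathbb EN\int p\log(p/q)$. Divide by $\delta^2$ and let $\delta\to0$. Dominated convergence on $\{N\le n\}$ yields

$$
\mathbb E[TS;N\le n]^2\le2v\Big\{\mathbb EN\int\frac{x_\ell^2}p-\mathbb E[S^2;N\le n]\Big\}.
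$$

Now let $\ell\to\infty$, and apply the Riemann–Lebesgue lemma on each event $\{N=\nu\}$ with $\nu\le n$. The terms $x_\ell(t_i)x_\ell(t_{i'})$ with $i\ne i'$ contribute zero in the limit, and each $x_\ell(t_i)^2$ may be replaced by $1/2$. Wald's identity also gives $\mathbb EN\int1/p=\mathbb E\sum_{i\le N}p(t_i)^{-2}$. Therefore

$$
\frac14\,\mathbb E[T(1/p);N\le n]^2\le v\,\mathbb E\Big[\sum_{i\le N}p(t_i)^{-2};N>n\Big].
$$

As $n\to\infty$, the right side tends to zero because $\mathbb EN<\infty$. The left side tends to $c(1/p)^2/4>0$ by exactness. This is a contradiction. ∎
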